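# The Exact Worst-Case Accuracy of Identification with Bounded Noise and Noise-Independent Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system with bounded, sufficiently exciting, deterministic regressors is observed $n$ times. The noise is an unknown FIR filtering of an unknown i.i.d. sequence and lies in an interval of length $2\epsilon$. Up to $k$ measurements carry additive outliers, which are arbitrary but do not depend on the noise. For $k/\sqrt n\to\infty$, we prove that every estimator of a linear function of the parameters has worst-case error at least $(1-o(1))\,\epsilon\rho_n(k)/\log(k/\sqrt n)$, where $\rho_n(k)$ is the value of an explicit optimization problem. The bound is attained, constant included, if $k=o(n)$. It is also attained if $\limsup k/n$ is below a threshold that is positive whenever the regressors have a limiting density. An example shows that some such restriction is necessary.

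**Key words:** System identification, Outliers, Bounded noise, Minimax lower bound

## 1. Introduction

Bai [1] studied identification with very little prior information. The noise is bounded, its distribution and the FIR filter that colors it are unknown, and at most $k$ of the $n$ measurements contain an additional error of arbitrary size. His estimator discards $k$ measurements so as to minimize the largest remaining residual. Theorem 5.1 of [1] states that it converges with probability one even when $k$ is a fixed fraction of $n$. No rate is given, and it is natural to ask how accurate any method can be in this model.

The answer depends on what the outliers may know. If they may depend on the noise, a fixed fraction of them leaves a bias that cannot be removed, as in Huber's theory [8]. If they have symmetric random signs, or are independent of a suitable random design, consistent regression is possible [7]. Between these cases lie outliers that may be matched to the input but not to the noise, often called mean shifts. Any deterministic outlier sequence is of this kind.

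The closest results concern location estimation. Building on the Fourier method of Cai and Jin [3], Kotekal and Gao [11] showed that the minimax error in standard Gaussian noise has order $k/(n\sqrt{\log(ek^2/n)})$ for $\sqrt n<k\leqslant n/4$. For other known noise laws, upper bounds were obtained in [10], and qualitatively matching upper and lower bounds in [5]. Optimal rates for Gaussian linear models with covariate-dependent contamination of the responses are given in [4]. These results do not cover a noise of unknown law and color. To our knowledge, the leading constant has not been found in any of these settings.

Here we determine that constant for the model of [1] with noise-independent outliers. Let $\phi_i$ be the regressor with a 1 appended, and let $\bar\zeta$ denote a vector $\zeta$ without its last coordinate. For bounded, sufficiently exciting regressors and $k/\sqrt n\to\infty$, the worst-case error in estimating $u^T\bar\theta$ is asymptotically at least

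$$
\frac{\epsilon}{\log(k/\sqrt n)}\,
\max\left\{u^T\bar\zeta\ :\ \sum_{i=1}^n\frac{|\sin\phi_i^T\zeta|}{1+|\sin\phi_i^T\zeta|}\leqslant k,\quad \max_i|\phi_i^T\zeta|\leqslant\frac\pi2\right\}.
\tag{1.1}
$$

Estimators that know only $k$, $\epsilon$ and the regressors attain (1.1), uniformly in the filter order, when $k=o(n)$ or $\limsup k/n$ is below an input-dependent threshold. Thus a small fixed fraction of such outliers permits convergence, but the best uniform rate is $1/\log n$.

As in [3, 11], the lower bound matches two characteristic functions on an interval. To obtain the constant we use two classical constructions, Boas's interpolation formula [2] for the outliers and the Kaiser window [9] for the noise. Matching alone does not suffice, because the remaining discrepancy falls partly outside the noise support, where it is easier to detect. We remove this obstacle by an exact deconvolution that moves the whole discrepancy to the center of the noise distribution.

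Section 2 motivates the problem by an example, and Section 3 fixes the model. The lower bound is proved in Section 4 and is shown to be sharp in Section 5. Section 6 discusses what remains open.

## 2. A motivating example and problem statement

Consider

$$y_i=(-1)^i\bar\theta+v_i+b_i,$$

where the $v_i$ are independent and uniform on $[-1,1]$, and take $\bar\theta=0$. Fix an integer $q\geqslant7$. Let $b_i=(-1)^i$ when $i\equiv0$ or $1\pmod{2q}$, and $b_i=0$ otherwise. Let $k$ be the number of outliers, so that $k/n\to\kappa=1/q$. Assumption 5.1 of [1] holds with $N=1$ and $l_0=2$.

The estimator of [1] fits a slope and an offset. In this example it selects two intervals of the same minimal length, one for the even outputs and one for the odd outputs, which together contain $n-k$ points. By the Glivenko–Cantelli theorem, the empirical distribution function of the even outputs converges uniformly, with probability one, to that of the density

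$$\frac{1-\kappa}2\ \text{ on }[-1,0],\qquad \frac12\ \text{ on }[0,1],\qquad \frac\kappa2\ \text{ on }[1,2].$$

Its unique shortest interval of mass $1-\kappa$ is $[-1+\kappa/(1-\kappa),\,1]$. The odd outputs give the mirror image. The fitted intervals are asymptotically no longer than these, and their average mass tends to at least $1-\kappa$, so they converge to these. Hence the slope estimate converges to

$$\frac{1}{2(q-1)}\neq\bar\theta .$$

Theorem 5.1 of [1] therefore does not hold as stated when $k$ is proportional to $n$. Its proof treats the discarded set as fixed, whereas the estimator chooses that set from the data.

If the outliers could depend on the noise, no other estimator would be consistent either. For $\bar\theta=s\in(0,1)$, subtracting $2(-1)^i$ from each clean output outside $[-1,1]$ changes an expected fraction $s/2$ of the data. It produces exactly the clean distribution for $\bar\theta=0$.

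Our problem is therefore to find the best accuracy that can be guaranteed against outliers that do not depend on the noise.

## 3. System description

We use the augmented form of the system in [1],

$$y_i=\phi_i^T\theta+v_i+b_i,\qquad \phi_i^T=(\bar\phi_i^T,1),\qquad \theta^T=(\bar\theta^T,\theta_{m+1}),\qquad i=1,\dots,n. \tag{3.1}$$

The regressors $\bar\phi_i\in R^m$ are known and deterministic. The vector $\bar\theta$ is to be identified, and $\theta_{m+1}$ absorbs the unknown center of the noise interval. The noise is

$$v_i=\sum_{\nu=0}^{N-1}\alpha_\nu\eta_{i-\nu},\qquad \eta_i\ \text{i.i.d. in }[-1,1],\qquad \sum_\nu|\alpha_\nu|\leqslant\epsilon. \tag{3.2}$$

After centering and scaling of $\eta_i$, this describes every noise in [1] whose support lies in an interval of length $2\epsilon$.

A system is *admissible* if it satisfies (3.1) and (3.2) and its outlier sequence $b$ is deterministic with at most $k$ non-zero terms. Otherwise $\theta$, $N$, the filter, the law of $\eta_i$ and $b$ are unrestricted. Random outliers independent of the noise are covered by conditioning.

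ASSUMPTION 3.1.

- *There are $\Phi,\lambda>0$ such that $\|\phi_i\|\leqslant\Phi$ for all $i$, and $\frac1n\sum_{i=1}^n\phi_i\phi_i^T\geqslant\lambda^2I$ for all large $n$.*
- *The bound $k=k(n)\leqslant n$ satisfies $L:=\log(k/\sqrt n)\to\infty$.*

The matrix inequality is weaker than the persistent excitation assumed in [1]. Fix a non-zero $u\in R^m$ and a level $\beta\in(0,1/2)$.

DEFINITION 3.1. The minimax error $R_n$ is the infimum of all $r$ for which some estimator $\hat a$ satisfies $\text{Prob}\{|\hat a-u^T\bar\theta|>r\}\leqslant\beta$ for every admissible system.

By scaling, $R_n$ is proportional to $\epsilon$. For $\zeta^T=(\bar\zeta^T,\zeta_{m+1})$ and $x>0$, put

$$\ell(\sigma)=\frac{|\sin\sigma|}{1+|\sin\sigma|},\qquad \Lambda_n(\zeta)=\sum_{i=1}^n\ell(\phi_i^T\zeta),$$

$$\rho_n(x)=\max\left\{u^T\bar\zeta:\ \Lambda_n(\zeta)\leqslant x,\ \max_{i\leqslant n}|\phi_i^T\zeta|\leqslant\pi/2\right\}. \tag{3.3}$$

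DEFINITION 3.2. A vector $\zeta$ *wraps* if the interval $[\min_{i\leqslant n}\phi_i^T\zeta,\ \max_{i\leqslant n}\phi_i^T\zeta]$ contains an odd multiple of $\pi/2$. The *aliasing threshold* of the input is

$$\kappa^*=\inf_{A>0}\ \liminf_{n\to\infty}\ \inf\{\Lambda_n(\zeta)/n:\ \|\bar\zeta\|\leqslant A,\ \zeta\text{ wraps}\}.$$

Taking $\bar\zeta=0$ and $\zeta_{m+1}=\pi/2$ shows that $\kappa^*\leqslant1/2$.

LEMMA 3.1. *Under Assumption 3.1, the following hold for large $n$.*

1. *Every $\zeta$ feasible in (3.3) has $\|\zeta\|\leqslant\pi\Phi x/(\lambda^2n)$. Moreover, $\rho_n(k)$ has order $k/n$.*
2. *For each $c\in(0,1)$ there is $\gamma>0$, depending only on $c$, such that $\rho_n(x)\geqslant c\,\rho_n((1+\gamma)x)$ for all $x$.*
3. *If $k=o(n)$, then $\rho_n(k)\sim kD_n$, where $D_n=\max\{u^T\bar\zeta:\sum_i|\phi_i^T\zeta|\leqslant1\}$.*
4. *If $\zeta$ wraps and $\|\bar\zeta\|\leqslant\pi/(8\Phi)$, then $\Lambda_n(\zeta)>n/3$.*
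5. *If the empirical distribution of the $\bar\phi_i$ converges weakly to a law with a density, then $\kappa^*>0$.*

*Proof.* On $[0,\pi/2]$, $\ell$ is increasing and concave, and $\sigma/\pi\leqslant\ell(\sigma)\leqslant\sigma$. A feasible $\zeta$ therefore satisfies

$$n\lambda^2\|\zeta\|^2\leqslant\sum_i(\phi_i^T\zeta)^2\leqslant\Phi\|\zeta\|\sum_i|\phi_i^T\zeta|\leqslant\pi\Phi x\|\zeta\|.$$

Also, every vector of norm $k/(n\Phi)$ is feasible for $x=k$. This gives (1).

The ratio $\ell(c\sigma)/\ell(\sigma)$ is continuous and less than 1 on $(0,\pi/2]$, and it tends to $c$ at zero. Its supremum is thus less than 1, and replacing $\zeta$ by $c\zeta$ gives (2).

If $k=o(n)$, the calculation for (1) shows that $\max_i|\phi_i^T\zeta|\to0$ uniformly over all $\zeta$ with $\sum_i|\phi_i^T\zeta|\leqslant\pi k$. Since $\ell(\sigma)/|\sigma|\to1$ at zero, (3) follows.

In (4), every $\phi_i^T\zeta$ is within $\pi/4$ of an odd multiple of $\pi/2$, where $\ell>1/3$.

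For (5), let $\Pi_n$ be the empirical characteristic function of the regressors. Since $\ell\geqslant\frac12\sin^2$,

$$\Lambda_n(\zeta)/n\geqslant\tfrac14\left(1-|\Pi_n(2\bar\zeta)|\right).$$

The functions $\Pi_n$ converge uniformly on bounded sets to the characteristic function of a density. The modulus of that limit is bounded away from 1 outside any neighborhood of zero. Together with (4), this proves (5). ∎

Below, $\mathrm j=\sqrt{-1}$ and $\delta_x$ is the unit mass at $x$. For a measure $\mu$, we write $\hat\mu(t)=\int e^{\mathrm jtx}d\mu(x)$, and $\|\mu\|$ is its total variation norm.

## 4. Lower bound analysis

The first lemma is Boas's interpolation formula [2, Chapter 11]. Let $\omega_\nu=(\nu+\frac12)\pi$.

LEMMA 4.1. *For $0\leqslant\sigma\leqslant\pi/2$ there are reals $c_\nu$ with $\sum_{\nu\geqslant0}|c_\nu|=\sin\sigma$ such that $f(t)=\sum_{\nu\geqslant0} c_\nu\sin\omega_\nu t$ is Lipschitz and equals $\sin\sigma t$ on $[-1,1]$.*

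*Proof.* For $\sigma=\pi/2$ take $f(t)=\sin\omega_0t$. Otherwise, extend $\sin\sigma t$ from $[-1,1]$ by $f(t+2)=-f(t)$. The extension is odd and Lipschitz, with Fourier coefficients

$$c_\nu=2\int_0^1\sin\sigma t\,\sin\omega_\nu t\,dt=(-1)^\nu\frac{2\sigma\cos\sigma}{\omega_\nu^2-\sigma^2}.$$

Since $\sin\omega_\nu=(-1)^\nu$, we have $\sum|c_\nu|=f(1)$. ∎

The key lemma says that one bounded noise law hides the sign of a shift of size about $\sigma/T$, at an outlier probability of about $\ell(\sigma)$. For densities, write $\chi^2(f_1,f_0)=\int(f_1-f_0)^2/f_0$.

LEMMA 4.2. *Let $0<\gamma\leqslant1/4$. For all large $T$ there is a symmetric density $P$ on $[-1-3\gamma,1+3\gamma]$ with the following property. For each $|\sigma|\leqslant\pi/2$ and $s=(1-\gamma)\sigma/T$, there are probability laws $Q^+,Q^-$ such that*

$$Q^\pm(\{\pm s\})\geqslant1-(1+\gamma)\ell(\sigma),\qquad \chi^2(Q^-*P,\,Q^+*P)\leqslant C\sigma^2T^2e^{-2T}. \tag{4.1}$$

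*The constant $C$ and the required size of $T$ depend only on $\gamma$.*

*Proof.* All constants in this proof depend only on $\gamma$. The case $\sigma=0$ is trivial, and by symmetry we may take $\sigma>0$.

*Step 1: the noise.* For $X$ uniform on the unit sphere in $R^3$, we have $Ee^{a^TX}=\sinh\sqrt{a^Ta}/\sqrt{a^Ta}$. By analyticity this holds for complex $a$. Let $W$ be the law of $X_1$ after the uniform distribution is reweighted in proportion to $e^{TX_3}$. This law is the Kaiser window. It is supported in $[-1,1]$, and

$$\hat W(t)=w\,\frac{\sinh\sqrt{T^2-t^2}}{\sqrt{T^2-t^2}},\qquad w=\frac T{\sinh T}.$$

For $z>0$ we have $0\leqslant\coth z-1/z\leqslant z/3$ and $|(\sin z/z)'|\leqslant z/3$. Consequently,

$$
\begin{aligned}
&\hat W>0,\quad |\hat W'|\leqslant T\hat W &&\text{for }|t|\leqslant T,\\
&|\hat W|\leqslant w,\quad |\hat W'|\leqslant w|t| &&\text{for }|t|\geqslant T.
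\end{aligned}
$$

Let $U$ be the Lipschitz density $\frac3{2\gamma}(1-|x|/\gamma)^2$ on $[-\gamma,\gamma]$. Its transform is $6(\gamma t-\sin\gamma t)/(\gamma t)^3$, so

$$0<\hat U\leqslant C/(1+t^2),\qquad |\hat U'|\leqslant C\hat U.$$

Define

$$V=W*U*U,\qquad P=\frac{U*(2w\delta_0+V)}{1+2w},\qquad G=\frac{\hat V}{2w+\hat V}.$$

The denominator of $G$ is at least $w$, and $G'=2w\hat V'/(2w+\hat V)^2$. The bounds above give

$$|G|+|G'|\leqslant CT\quad(|t|\leqslant T),\qquad |G|+|G'|\leqslant C|t|^{-3}\quad(|t|\geqslant T). \tag{4.2}$$

The density $P$ has the stated support. As $T\to\infty$, $\hat W\to1$ pointwise, so $W\to\delta_0$ weakly. Since $U*U*U$ is continuous and positive on $(-3\gamma,3\gamma)$, for large $T$

$$P(x)\geqslant c>0\qquad\text{for }|x|\leqslant2\gamma. \tag{4.3}$$

*Step 2: a short interpolation formula.* Let $g$ be an even, infinitely differentiable density supported in $[-\gamma,\gamma]$. Convolving the function $f$ of Lemma 4.1 with $g$ gives

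$$\sin\sigma t=\sum_{\nu\geqslant0}d_\nu\sin\omega_\nu t\quad(|t|\leqslant1-\gamma),\qquad d_\nu=c_\nu\,\hat g(\omega_\nu)/\hat g(\sigma).$$

As $\hat g(\sigma)\geqslant\cos(\pi\gamma/2)$ and $\hat g$ decays faster than any power,

$$\sum_\nu|d_\nu|\leqslant\frac{\sin\sigma}{\cos(\pi\gamma/2)},\qquad |d_\nu|\leqslant C\sigma(1+\nu)^{-8}.$$

Put $x_\nu=(1-\gamma)\omega_\nu/T$ and

$$M_0=\delta_s-\delta_{-s}-\sum_{0\leqslant\nu\leqslant\sqrt T}d_\nu(\delta_{x_\nu}-\delta_{-x_\nu}).$$

For large $T$, this measure is supported in $[-\gamma/2,\gamma/2]$. On $[-T,T]$ its transform equals $2\mathrm j\sum_{\nu>\sqrt T}d_\nu\sin x_\nu t$. Hence

$$|\hat M_0|+|\hat M_0'|\leqslant C\sigma T^{-3}\quad(|t|\leqslant T),\qquad |\hat M_0|+|\hat M_0'|\leqslant C\sigma|t|\quad(|t|\geqslant T). \tag{4.4}$$

*Step 3: exact deconvolution.* Let $\xi$ be the function with transform $\hat M_0G$. It is real and odd. By (4.2) and (4.4),

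$$|\hat\xi|+|\hat\xi'|\leqslant C\sigma/(T^2+t^2).$$

The Cauchy–Schwarz inequality and Plancherel's theorem yield

$$\|\xi\|_1\leqslant C(\|\hat\xi\|_2+\|\hat\xi'\|_2)\leqslant C\sigma T^{-3/2}.$$

The measure $M=M_0-\xi$ has transform $2w\hat M_0/(2w+\hat V)$. Therefore

$$M*P=\frac{2w}{1+2w}\,M_0*U. \tag{4.5}$$

The right side vanishes outside $[-3\gamma/2,3\gamma/2]$. Its absolute value is at most $Cw\sigma$, because $U$ is bounded and Lipschitz.

*Step 4: the outlier laws.* Write $M=\delta_s-\delta_{-s}-\mu$. The measure $\mu$ is odd. Since $1/\cos(\pi\gamma/2)<1+\gamma$, for large $T$

$$\|\mu\|\leqslant\frac{2\sin\sigma}{\cos(\pi\gamma/2)}+C\sigma T^{-3/2}\leqslant2(1+\gamma)\sin\sigma.$$

Its positive and negative parts $\mu^+,\mu^-$ thus have a common mass $h\leqslant(1+\gamma)\sin\sigma$. Set

$$Q^+=\frac{\delta_s+\mu^-}{1+h},\qquad Q^-=\frac{\delta_{-s}+\mu^+}{1+h}. \tag{4.6}$$

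The first claim in (4.1) follows from $h/(1+h)\leqslant(1+\gamma)\ell(\sigma)$.

For the second, note that $Q^+-Q^-=M/(1+h)$. By (4.3), $Q^+*P$ is bounded below by a positive constant on the support of (4.5). The divergence is thus at most $Cw^2\sigma^2$, as required. ∎

THEOREM 4.1. *Under Assumption 3.1,*

$$R_n\geqslant(1-o(1))\,\epsilon\rho_n(k)/L.$$

*This remains true if the noise $v_i$ is restricted to be white with a symmetric density, and that density is revealed to the estimator.*

*Proof.* Fix $\gamma\in(0,1/4]$ and choose units so that $\epsilon=1+3\gamma$. Let $T=(1+\gamma)L$, and let the $v_i$ be independent with the density $P$ of Lemma 4.2. Let $\zeta$ attain $\rho_n(k/(1+2\gamma))$, and put

$$\sigma_i=\phi_i^T\zeta,\qquad\theta^\pm=\pm(1-\gamma)\zeta/T.$$

Under hypothesis $\pm$, draw the outliers independently of one another and of the noise, so that $\phi_i^T\theta^\pm+b_i$ has the law $Q^\pm$ belonging to $\sigma_i$. Their expected number is at most $k(1+\gamma)/(1+2\gamma)$. By Chebyshev's inequality, the resulting system is admissible with probability tending to one.

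The outputs are independent under either hypothesis. Lemma 3.1(1) gives $\sum_i\sigma_i^2\leqslant Ck^2/n=Ce^{2L}$. Since $1+\chi^2$ is multiplicative over independent coordinates, the two joint laws satisfy

$$1+\chi^2\leqslant\exp\left(CT^2e^{2L-2T}\right)\to1.$$

Their total variation distance therefore tends to zero.

Suppose that, for arbitrarily large $n$, an estimator met Definition 3.1 with some $r<u^T\bar\theta^+$. Its sign would distinguish the hypotheses with both error probabilities at most $\beta+o(1)$. This is impossible because $\beta<1/2$. Thus, for large $n$,

$$\frac{R_n}{\epsilon}\geqslant\frac{1-\gamma}{(1+\gamma)(1+3\gamma)}\,\frac{\rho_n(k/(1+2\gamma))}{L}.$$

Let $\gamma\to0$ and apply Lemma 3.1(2). ∎

## 5. Convergence results

We now construct an estimator that approaches this bound. It keeps the requirement of [1] that all but $k$ residuals be small, and adds constraints on their empirical characteristic function. Until Theorem 5.1 we take $\epsilon=1$. Fix $\gamma\in(0,1/4]$ and let $K=11/\gamma$.

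The first lemma shows that no bounded noise suppresses high frequencies essentially better than the Kaiser window. The change of variable in its proof is classical in antenna design [14].

LEMMA 5.1. *For each $S>0$ there is a set $\mathcal T(S)\subset[S,KS]$ of at most $2KS+1$ points such that the characteristic function $\psi$ of every law on $[-1,1]$ satisfies*

$$\max_{t\in\mathcal T(S)}|\psi(t)|\geqslant\tfrac12e^{-(1+\gamma)S}.$$

*Proof.* For $S\leqslant1$ take $\mathcal T(S)=\{S\}$, since $\cos1>1/2$. For $S>1$ take the numbers $\sqrt{S^2+\nu^2/4}$, $\nu=0,1,\dots$, that do not exceed $KS$.

Let $q=\lceil3S\rceil$ and

$$f(t)=\frac{\psi(t)+\psi(-t)}2\left(\frac{\sin(\gamma t/q)}{\gamma t/q}\right)^q,\qquad F(z)=f\left(\sqrt{z^2+S^2}\right).$$

Because $f$ is even, $F$ is entire. It has exponential type at most $1+\gamma$, and $B=\sup_{x\in R}|F(x)|$ is finite. The Phragmén–Lindelöf and Bernstein inequalities [2, Chapters 6 and 11] state that such a function satisfies

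$$|F(z)|\leqslant Be^{(1+\gamma)|\mathrm{Im}\,z|},\qquad \sup_{x\in R}|F'(x)|\leqslant(1+\gamma)B.$$

As $F(\mathrm jS)=1$, the first gives $B\geqslant e^{-(1+\gamma)S}$. The second gives an integer $\nu\geqslant0$ with $|F(\nu/2)|\geqslant B/2$.

The corresponding frequency $t=\sqrt{S^2+\nu^2/4}$ is at most $KS$. Otherwise $\gamma t/q>e$, and so $|f(t)|\leqslant e^{-3S}<B/2$. Finally, $|\psi(t)|\geqslant|f(t)|$. ∎

Set

$$T=\frac L{1+3\gamma},\qquad \tau=\sqrt n\,e^{\gamma T}=k\,e^{-(1+2\gamma)T}.$$

Call the numbers $T,T/2,T/4,\dots$ that are at least $1/T$ the *scales*. Let $\mathcal T$ be the union of the sets $\mathcal T(S)$ over all scales. It has $O(T)$ elements. For a complex sequence $E$, define

$$\|E\|_*=\max_H\Big|\sum_{i:\,\bar\phi_i\in H}E_i\Big|,$$

where $H$ ranges over the closed halfspaces of $R^m$.

DEFINITION 5.1. A vector $\hat\theta$, with residuals $r_i=y_i-\phi_i^T\hat\theta$, belongs to the *membership set* $\Omega_n$ if there exist a set $J$ of at most $k$ indices, the characteristic function $\psi$ of a law on $[-1,1]$, and complex numbers $Z_i(t)$ of modulus one, such that for all $t\in\mathcal T$

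$$|r_i|\leqslant1\ \text{ and }\ Z_i(t)=1\quad(i\notin J),\qquad \left\|\left(e^{\mathrm jtr_i}-\psi(t)Z_i(t)\right)_i\right\|_*\leqslant\tau. \tag{5.1}$$

Our estimate $\hat a$ is the midpoint of the range of $u^T\bar\theta$ as $\theta$ runs over $\Omega_n$, that is, the central estimate of set-membership theory [13]. We put $\hat a=0$ if $\Omega_n$ is empty or unbounded. The constraints are closed and the auxiliary variables range over compact sets, so $\hat a$ is measurable.

LEMMA 5.2. *For all $T$ larger than a constant depending on $m$ and $\gamma$, every admissible system satisfies*

$$\text{Prob}\{\theta\notin\Omega_n\}\leqslant\exp(-e^{\gamma T}).$$

*Proof.* Take the true outlier set, the characteristic function $\psi$ of $v_i$, and $Z_i(t)=e^{\mathrm jtb_i}$. It remains to bound the centered sums

$$X_H=\sum_{i:\,\bar\phi_i\in H}e^{\mathrm jtb_i}\left(e^{\mathrm jtv_i}-\psi(t)\right).$$

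Let $I$ be the set of indices whose regressors lie in exactly one of $H,H'$. Changing $\eta_\nu$ changes $X_H-X_{H'}$ by at most

$$c_\nu=2t\sum_{i\in I}|\alpha_{i-\nu}|,$$

where $\alpha$ is zero outside $0,\dots,N-1$. By (3.2), $\max c_\nu\leqslant2t$ and $\sum c_\nu\leqslant2t|I|$. Hence $\sum c_\nu^2\leqslant4t^2|I|$, whatever the value of $N$. By the bounded differences inequality [12], the real and imaginary parts of $X_H-X_{H'}$ each exceed $x$ in modulus with probability at most $2\exp(-x^2/(2t^2|I|))$.

Halfspaces have VC dimension $m+1$. Their covering numbers at radius $r<1$, for the distance $\sqrt{|I|/n}$, are therefore at most $(2/r)^{C(m+1)}$. The tail form of Dudley's entropy bound then gives

$$\text{Prob}\left\{\max_H|X_H|>C_m\,t\sqrt n\,(1+x)\right\}\leqslant4e^{-x^2}.$$

Both results are in [15, Chapter 8]. Since $t\leqslant KT$, a union bound over $\mathcal T$ shows that (5.1) fails with probability at most $CT\exp(-ce^{2\gamma T}/T^2)$. This proves the lemma. ∎

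The next lemma is deterministic. Put $\kappa_0=\lambda^2/(32K\Phi^2)$.

LEMMA 5.3. *Let Assumption 3.1 hold, and suppose that*

$$\limsup_{n\to\infty}k/n<\max\{\kappa_0,\ \kappa^*/(1+\gamma)\}. \tag{5.2}$$

*Then, for large $n$ and any data, all $\theta^+,\theta^-\in\Omega_n$ satisfy*

$$u^T(\bar\theta^+-\bar\theta^-)\leqslant2\rho_n((1+\gamma)k)/T.$$

*Proof.* Let $\Delta=(\theta^+-\theta^-)/2$, and mark the quantities in Definition 5.1 by $\pm$. Constants below do not depend on $n$ or on the data. By (5.2), one of two cases holds.

(a) For large $n$, $k\leqslant\kappa_0n$.

(b) There is $c>0$ such that, for each $A$ and all large $n$, every wrapping $\zeta$ with $\|\bar\zeta\|\leqslant A$ has $\Lambda_n(\zeta)\geqslant(1+\gamma)k+cn$. In this case $k<n/2$.

*Step 1: $\|\Delta\|\leqslant C$.* Outside $J^+\cup J^-$ we have $|\phi_i^T\Delta|\leqslant1$. In case (a), the claim follows from

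$$n\lambda^2\|\Delta\|^2\leqslant n+2k\Phi^2\|\Delta\|^2.$$

In case (b), suppose that $\|\Delta\|>2/\lambda$ and let $\zeta=\pi\Delta/(\lambda\|\Delta\|)$. Some $|\phi_i^T\zeta|$ is at least $\pi$, while those outside $J^+\cup J^-$ are less than $\pi/2$. Thus $\zeta$ wraps. Since $\ell\leqslant1/2$,

$$(1+\gamma)k+cn\leqslant\Lambda_n(\zeta)\leqslant k+\frac{\pi n}{\lambda\|\Delta\|},$$

which again bounds $\|\Delta\|$.

*Step 2: one frequency at each scale.* Let $S$ be a scale. By Lemma 5.1, choose $t\in\mathcal T(S)$ with $|\psi_+(t)|\geqslant\frac12e^{-(1+\gamma)T}$. With the convention $\arg0=0$, put

$$x_i^\pm=tr_i^\pm-\arg\psi_\pm(t),\qquad \sigma_i=(x_i^--x_i^+)/2.$$

Then $\sigma_i=\phi_i^T\zeta$ for a vector $\zeta$ with $\bar\zeta=t\bar\Delta$. Define

$$a(\sigma)=\frac{\mathrm{sgn}(\sin\sigma)}{1+|\sin\sigma|},\qquad
Y=\sum_ia(\sigma_i)\sin(x_i^++\sigma_i)=\sum_ia(\sigma_i)\sin(x_i^--\sigma_i).$$

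By (5.1), we can write $e^{\mathrm jx_i^+}=|\psi_+(t)|Z_i^+(t)+E_i$ with $\|E\|_*\leqslant\tau$. The quantity

$$a(\sigma_i)\,\mathrm{Im}\left(Z_i^+(t)e^{\mathrm j\sigma_i}\right)$$

equals $\ell(\sigma_i)$ for $i\notin J^+$. For $i\in J^+$ it is at least $-|a(\sigma_i)|\geqslant\ell(\sigma_i)-1$. Its sum over $i$ is thus at least $\Lambda_n(\zeta)-k$.

To bound the contribution of $E$, sum by parts in increasing order of $\sigma_i$, grouping equal values. Each partial sum of $E$ is a sum over a halfspace. The function $a(\sigma)e^{\mathrm j\sigma}$ is bounded and periodic, with finite variation over a period. By Step 1, the $\sigma_i$ lie in an interval of length $CT$. The contribution is therefore at most $CT\tau$ in modulus.

The same argument applies to the second expression for $Y$, with the signs reversed. We obtain

$$|\psi_+(t)|\,(\Lambda_n(\zeta)-k)-CT\tau\ \leqslant\ Y\ \leqslant\ -|\psi_-(t)|\,(\Lambda_n(\zeta)-k)+CT\tau.$$

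Hence, for large $n$,

$$\Lambda_n(\zeta)\leqslant k+CTe^{-\gamma T}k\leqslant(1+\gamma)k. \tag{5.3}$$

*Step 3: exclusion of aliasing.* Let $A=\pi/(8\Phi)$ in case (a), and $A=4\pi K\Phi/\lambda^2$ in case (b). Choose the largest scale $S$ with $KS\|\bar\Delta\|\leqslant A$. Such a scale exists for large $n$ by Step 1.

The vector $\zeta$ from Step 2 satisfies $\|\bar\zeta\|\leqslant A$ and (5.3). It does not wrap, by Lemma 3.1(4) in case (a) and directly in case (b). After adding a multiple of $\pi$ to its last coordinate, it is therefore feasible for $\rho_n((1+\gamma)k)$. In both cases, Lemma 3.1(1) gives

$$S\|\bar\Delta\|\leqslant\|\bar\zeta\|\leqslant\frac{2\pi\Phi k}{\lambda^2n}\leqslant\frac A{2K}.$$

Thus $2S$ also satisfies the inequality that defined $S$, which forces $S=T$. We conclude that $t\geqslant T$ and $t\,u^T\bar\Delta\leqslant\rho_n((1+\gamma)k)$. ∎

THEOREM 5.1. *Let Assumption 3.1 and (5.2) hold. For large $n$ and every admissible system,*

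$$|\hat a-u^T\bar\theta|\leqslant(1+3\gamma)\,\frac{\epsilon\rho_n((1+\gamma)k)}{L}$$

*with probability at least $1-\exp(-e^{\gamma T})$. If also $k\geqslant n^c$ for some $c>1/2$ and all large $n$, then $\hat a\to u^T\bar\theta$ with probability one.*

*Proof.* When $\theta\in\Omega_n$, the error is at most half the width of the range that defines $\hat a$. Apply Lemmas 5.2 and 5.3 and restore the scale $\epsilon$. The bound tends to zero by Lemma 3.1(1). If $k\geqslant n^c$, the failure probabilities are summable, and the Borel–Cantelli lemma applies. ∎

The two bounds now combine into the main result.

THEOREM 5.2. *Let Assumption 3.1 hold, and suppose that $k=o(n)$ or $\limsup k/n<\kappa^*$. Then*

$$R_n\sim\frac{\epsilon\rho_n(k)}{\log(k/\sqrt n)}. \tag{5.4}$$

*When $k=o(n)$, $\rho_n(k)$ may be replaced by $kD_n$.*

*Proof.* Condition (5.2) holds for every sufficiently small $\gamma$. Combine Theorems 4.1 and 5.1, let $\gamma\to0$, and use parts (2) and (3) of Lemma 3.1. ∎

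EXAMPLE 5.1. Let $m=1$ and $u=1$, and let the $\bar\phi_i\in[-1,1]$ be equidistributed in that interval. Then $\Lambda_n(\zeta)/n$ converges, uniformly for bounded $\bar\zeta$, to the average of $\ell$ over $[\zeta_2-|\bar\zeta|,\zeta_2+|\bar\zeta|]$.

If $\zeta$ wraps, split this interval at an odd multiple of $\pi/2$. On a resulting piece of length $x$, the average of $\frac12\sin^2$ is $\frac14(1+\frac{\sin2x}{2x})$. Hence

$$\kappa^*\geqslant\tfrac14(1-1/\pi)>1/6,$$

which exceeds every outlier fraction permitted in [1].

Within $[-\pi/2,\pi/2]$, the average of $\ell$ over an interval of given length is least when the interval is centered at zero. So if $k/n\to\kappa\in(0,1/6]$, then

$$R_n\sim\frac{2\epsilon z}{\log n},\qquad\text{where}\quad \kappa=\frac1z\int_0^z\ell(\sigma)\,d\sigma=1-\frac{2\tan(z/2)}{z\,(1+\tan(z/2))}$$

and $0<z<\pi/2$. With ten percent outliers, the constant $2z$ is approximately $0.46$.

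EXAMPLE 5.2. The restriction on $k/n$ in Theorem 5.2 cannot simply be dropped. Take $\bar\phi_i=(-1)^i$, for which $\kappa^*=0$, with $u=1$ and $k/n\to0.17$. The function $\ell(\min\{\sigma,\pi/2\})$ is concave, and hence subadditive, on $\sigma\geqslant0$. This gives $\ell(2\rho_n(k))\leqslant0.34+o(1)$ with $2\rho_n(k)<\pi/2$. The right side of (5.4) is thus less than $0.542\,\epsilon/\log n$ for large $n$. We show that

$$\liminf_{n\to\infty}\ R_n\log n/\epsilon\ \geqslant\ \tfrac12\log3>0.549. \tag{5.5}$$

Apply Lemma 4.1 with $\sigma=\pi/6$, and set

$$M=\delta_{1/2}-\delta_{-1/2}-\sum_{\nu\geqslant0}c_\nu(\delta_{3\nu+3/2}-\delta_{-3\nu-3/2}).$$

This measure lives on $\mathbb Z+\frac12$. Its transform is Lipschitz and vanishes on $[-\pi/3,\pi/3]$. Formula (4.6) gives laws $Q^\pm$ with outlier probability $1/3$. Mix each of them, with a small weight $\gamma$, with the law on $\mathbb Z+\frac12$ proportional to $(1+x^2)^{-1}$.

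For the noise, use Dolph's weights [6] on $\{-q,\dots,q\}$,

$$\hat P(t)=C_q\left(\cos t+\tfrac13(1+\cos t)\right)\big/\,C_q(5/3),$$

where $C_q$ is the Chebyshev polynomial. The weights are non-negative by Taylor expansion about $\cos t$, since every derivative of $C_q$ is a non-negative combination of Chebyshev polynomials.

We have $C_q(5/3)\geqslant3^q/2$. For $\pi/3\leqslant|t|\leqslant\pi$, the argument of $C_q$ lies in $[-1,1]$, where $|C_q|\leqslant1$ and $|C_q'|\leqslant q^2$. Parseval's identity gives

$$\sum_x(1+x^2)\,(M*P)(x)^2\leqslant Cq^49^{-q}.$$

After convolution with $P$, both mixed laws give mass at least $c\,q^{-2}(1+x^2)^{-1}$ to each $x\in\mathbb Z+\frac12$. Their $\chi^2$ divergence is therefore at most $Cq^69^{-q}$.

Take $q=\lceil(1+\gamma)\log n/\log9\rceil$ and rescale by $\epsilon/q$. Use these laws at even times, and use no shift and no outliers at odd times. This corresponds to $\bar\theta=\theta_2=\pm\epsilon/(4q)$. The expected outlier fraction is at most $1/6+\gamma$, which is below $0.17$ for small $\gamma$. The testing argument of Theorem 4.1 gives $R_n\geqslant\epsilon/(4q)$ for large $n$, and letting $\gamma\to0$ proves (5.5).

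## 6. Concluding remarks

For noise-independent outliers, formula (5.4) gives the limit to which the convergence analysis of [1] can be improved uniformly over its noise class. Under the conditions of Theorem 5.2, ignorance of the noise law and of the filter costs nothing to first order in the worst case, since a known white noise is already as difficult.

The result is a minimax statement. The least favorable law changes with $n$, and a particular fixed law may allow faster convergence. Our estimator also uses a bound $\epsilon$ on the noise, which the estimator of [1] does not, and we make no claim about its computational cost. The exact constant for a fixed outlier fraction at or above $\kappa^*$ remains open. Example 5.2 shows that for quantized inputs it can be strictly larger than (1.1).
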